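# Lower Bounds for Narrow ReLU Networks over Discrete Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Dou, Goel, Klivans, and Meka showed that a linear combination of a constant number of ReLUs can be learned in polynomial time under Gaussian inputs, using only correlations with the label. We show that this result does not extend to the uniform distribution on the hypercube. It fails for every i.i.d. input distribution with finitely many values, including a Gaussian rounded to any fixed precision. For six bias-free ReLUs, correlational statistical query algorithms need complexity $d^{\tilde\Omega(\sqrt{\log(1/\varepsilon)})}$. The same bound holds for all statistical query algorithms when the label is a random sign whose mean is the network. For such labels on the biased hypercube, we prove a corresponding bound against all algorithms, assuming that learning parity with noise is hard.

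The proofs rest on a six-neuron network on $n$ bits that is orthogonal to every polynomial of degree $\tilde\Omega(\sqrt n)$. We build it by encoding a secret-shared computation in the weights.

## 1 Introduction

A one-hidden-layer ReLU network of width $k$ is a function
$$f(x)=\sum_{i=1}^k\lambda_i\,\mathrm{relu}(\langle u_i,x\rangle),\qquad u_1,\dots,u_k\in\mathbb S^{d-1}.$$
We call $\sum_i|\lambda_i|$ its *weight*. A learner receives examples $(x,y)$, with $x$ drawn from a known distribution and $f$ of weight at most $1$. With probability at least $2/3$ it must output a function $h$ with $\mathbb E[(h(x)-f(x))^2]\le\varepsilon$. We consider *exact labels* $y=f(x)$ and, when $|f|\le1$, *binary labels* $y\in\{\pm1\}$ with $\mathbb E[y\mid x]=f(x)$.

For Gaussian inputs, Chen, Dou, Goel, Klivans, and Meka [CDG+23] gave a $\mathrm{poly}(d,1/\varepsilon)$-time learner for every constant $k$, with no conditioning or sign assumptions on the weights. It is a correlational statistical query (CSQ) algorithm, so its queries depend on the labels only through $\mathbb E[y\mid x]$. It needs moments of order at most $2k+2$, however small $\varepsilon$ is.

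One might expect the Gaussian to be a convenience here, and the theorem to hold for independent coordinates in general. We show that it fails for every finitely supported coordinate distribution.

**Theorem 1.1.** *Let $\mu$ be a distribution on $\mathbb R$ whose support is finite and has at least two points. Let $\varepsilon$ be sufficiently small depending on $\mu$, and let $d\ge\log^2(1/\varepsilon)$. Suppose an algorithm learns width-$6$ networks under $\mu^d$ to error $\varepsilon$ with $Q$ queries of tolerance $\tau$, using either correlational queries on exact labels or arbitrary statistical queries on binary labels. Then*
$$Q/\tau^2\ \ge\ d^{\,\tilde\Omega(\sqrt{\log(1/\varepsilon)})}.$$

This covers the uniform distribution on $\{\pm1\}^d$. It also covers Gaussian inputs stored in any fixed number format, with constants depending on the format. The reason behind it is that the required moment order is no longer bounded in terms of the width.

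**Theorem 1.2.** *For every such $\mu$ and every $t\ge2$, there is a width-$6$ network $f$ of weight at most $1$ on $d_0=\tilde O(t^2)$ coordinates with the following properties under $\mu^{d_0}$:*

1. *$|f|\le1$ and $\mathbb E[f^2]\ge2^{-O_\mu(d_0)}$.*
2. *$\mathbb E[f\phi]=0$ for every function $\phi$ of at most $t$ coordinates, and hence for every polynomial of degree at most $t$.*

Three of the six output weights are positive and three are negative. So two different *positive* sums of three ReLUs on $\{\pm1\}^n$ can share all Fourier coefficients up to degree $\tilde\Omega(\sqrt n)$.

On the biased hypercube we can drop the restriction to statistical queries, by a reduction from learning parity with noise (LPN).

**Theorem 1.3.** *Fix $1\le c<3/2$ and a rational $\eta\in(0,1/2)$. Suppose that width-$6$ networks can be learned from binary labels under $\mathrm{Ber}(p)^d$, for every given $p\in[1/d,1/2]$, in time $\exp(O(\log^c(d/\varepsilon)))$. Then LPN in dimension $m$ with noise rate $\eta$ can be solved in time $2^{\tilde O(m^{2c/3})}$.*

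A polynomial-time learner would thus solve LPN in time $2^{\tilde O(m^{2/3})}$, compared with the $2^{O(m/\log m)}$ of [BKW03].

We make no claim about non-correlational algorithms given exact labels. In our instances such an algorithm can use $y^2$, which is supported on a proper subspace.

### 1.1 Technical overview

**What the Gaussian provides.** Under the Gaussian, the order-$\ell$ Hermite coefficient of $f$ is a multiple of $\sum_i\lambda_iu_i^{\otimes\ell}$. These are power sums with $k$ terms, so the first $O(k)$ of them control the rest. The Fourier coefficients of a ReLU on the hypercube have no such form.

**First attempt: choose the distribution.** The function
$$\min(a,b)=\mathrm{relu}(a)-\mathrm{relu}(-a)-\mathrm{relu}(a-b)$$
is positive exactly on an intersection of two halfspaces. Such intersections have high threshold degree, so there are distributions under which $\min(a,b)$ is orthogonal to all low-degree polynomials. We construct one whose probabilities are computed by a small circuit. It is very far from a product distribution.

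**Letting the network choose the distribution.** Three more neurons make the network vanish off a prescribed hyperplane. On a finite set, one hyperplane can express a whole system of linear equations, and linear equations in bits can verify a circuit. By adding auxiliary bits, we can therefore give each input a number of solutions proportional to its desired probability.

**Private equations.** The auxiliary bits are also coordinates of $x$. If they hold the wires of the circuit, a low-degree polynomial can read them, and orthogonality is lost. We therefore secret-share the computation so that any $t$ bits reveal only a few blocks of its input. Each additional bit costs a constant factor in $\varepsilon$, so we use packed secret sharing to keep the total at $\tilde O(t^2)$.

### 1.2 Related work

**Algorithms for narrow networks.** The running time of [CDG+23] was improved to $(d/\varepsilon)^{O(k^2)}$ in [CN24] and to $(dk/\varepsilon)^{O(k)}$ in [DK24]. Positive combinations can now be learned in fully polynomial time [DDWZ26, Zhe26]. Non-correlational methods give a fixed polynomial in $d$, with exponential dependence on $1/\varepsilon$ [CKM22, DIKR25]. All of these results assume Gaussian inputs.

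**Lower bounds.** The Gaussian CSQ bounds of [GGJ+20, DKKZ20] reach $d^{\Omega(k)}$, which is polynomial for fixed $k$. Assuming local pseudorandom generators, Daniely and Vardi [DV21] prove distribution-free hardness for width $\omega(1)$, and hardness under a biased product distribution for width $d^{\Omega(1)}$. Superpolynomial bounds for a single neuron are known with adversarial labels [GKK19], and with Massart noise under an adversarial marginal [DKRS22]. To our knowledge, Theorem 1.1 is the first superpolynomial bound in which the width is constant, the marginal is a fixed product distribution, and $\mathbb E[y\mid x]$ belongs to the class.

**Techniques that we borrow.** The threshold degree of an intersection of two halfspaces was shown to be unbounded by Minsky and Papert [MP69] and was determined by Sherstov [She13a, She13b]. Section 3 is an explicit dual version of this work. It uses Newman's geometrically spaced nodes [New64] and a modular encoding modeled on [She13b]. Those lower bounds may choose the distribution freely, which ours cannot.

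Our notion of privacy comes from the private circuits of [ISW03]. Section 5 adapts packed secret sharing [FY92], batched consistency checks [BH08], and routing of packed secrets [DIK10]. We are not aware of an earlier use of these tools to design the weights of a narrow network. The one-hot blocks in Section 6 are in the spirit of [DV21].

## 2 Technical Preliminaries

**Notation.** Logarithms are base $2$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in their argument. Norms and inner products of functions are taken in $L^2$ of the input distribution. Linear forms are homogeneous, and $\circ$ denotes the entrywise product. Circuits consist of two-input NAND gates, and their size counts both inputs and gates.

### 2.1 Models

A *statistical query* is a function $\phi(x,y)$ with values in $[-1,1]$. It is answered by $\mathbb E[\phi(x,y)]$ up to an adversarial error of at most $\tau$. A *correlational query* is a function $\phi(x)$ with $\|\phi\|\le1$, answered by $\mathbb E[y\phi(x)]$ up to error $\tau$. Running times include the time to evaluate the hypothesis.

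In *LPN* we receive samples with $\alpha\in\mathbb F_2^m$ uniform. The labels are either $(-1)^{\langle\alpha,\kappa\rangle}$ for a fixed uniformly random key $\kappa$, each flipped with probability $\eta$, or independent uniform signs. The task is to distinguish the two cases with constant advantage.

### 2.2 Standard facts

**Fact 2.1** ([SS71]; see [GG13]). *Multiplication and integer division of $r$-bit numbers have circuits of size $\tilde O(r)$.*

**Fact 2.2** ([Ben64]). *Every permutation of $\{0,1\}^r$ is a composition of $2r-1$ permutations, each of which leaves all but one designated coordinate unchanged. They can be found in time $2^{O(r)}$.*

We also use the Efron–Stein decomposition $\phi=\sum_V\phi^{=V}$ on a product space. The components are mutually orthogonal. The component $\phi^{=V}$ depends only on the coordinates in $V$, and it is orthogonal to every function that ignores some coordinate of $V$.

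## 3 First Attempt: A Tailor-Made Distribution

Fix $t\ge2$. Let $z_j=16^{2j}$ for $0\le j\le t$, let $W=z_t$, and let $\mathcal G=\{\pm z_0,\dots,\pm z_t\}^2$.

### 3.1 Weights in the plane

**Lemma 3.1.** *There is a function $N:\mathcal G\to\mathbb Z_{>0}$ such that*
$$\sum_{(a,b)\in\mathcal G}N(a,b)\min(a,b)\,P(a,b)=0$$
*for every polynomial $P$ of degree at most $t$ in each variable. Its values have $O(t^2)$ bits. Extended by zero to pairs of $O(t)$-bit integers, $N$ has a circuit of size $\tilde O(t^2)$.*

*Proof.* Let $\bar z_i=16^{2i-1}$ for $1\le i\le t$, and define
$$\rho_j^\pm=\frac{\prod_{i=1}^t(\bar z_i\pm z_j)}{z_j\prod_{0\le i\le t,\ i\ne j}(z_i^2-z_j^2)},\qquad \rho_j=\rho_j^-,\qquad \chi_j=\rho_j^+/\rho_j^-.$$
The numerator and denominator of $\rho_j$ each have exactly $j$ negative factors, so $\rho_j>0$. Since $\sum_{h\text{ odd}}16^{-h}<1/15$,
$$|\chi_j|\le\prod_{h\ge1\text{ odd}}\Big(\frac{1+16^{-h}}{1-16^{-h}}\Big)^2\le\Big(\frac{1+1/15}{1-1/15}\Big)^2<\frac43 .$$

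The divided difference at the $2t+2$ points $\pm z_j$ annihilates polynomials of degree at most $2t$. Apply it to $P(\sigma z)\prod_i(\bar z_i+z)$, where $P$ is univariate of degree at most $t$ and $\sigma=\pm1$. This gives
$$\sum_j\rho_j\chi_jP(\sigma z_j)=\sum_j\rho_jP(-\sigma z_j).\tag{1}$$
For $e\in\{0,1\}$ put $\pi_{e,j}=(1+(-1)^e\chi_j)/2$. Multiplying (1) by $(-\sigma)^e$ and summing over $\sigma$ shows that
$$\sum_{\sigma,j}\rho_j\sigma^e\pi_{e,j}P(\sigma z_j)=\sum_{\sigma,j}\rho_j\sigma^eP(\sigma z_j).\tag{2}$$

Let $c_{00}=-1$ and $c_{01}=c_{10}=c_{11}=1$, and define
$$\Psi(\sigma z_i,\sigma'z_j)=\rho_i\rho_j\sum_{e,e'\in\{0,1\}}c_{ee'}\,\sigma^e\sigma'^{e'}\,(1-\pi_{e,i}\pi_{e',j}).\tag{3}$$
By (2), each of the four terms annihilates every product $P(a)P'(b)$ with $\deg P,\deg P'\le t$.

It remains to check signs. We have $\sum c_{ee'}\sigma^e\sigma'^{e'}=2\min(\sigma,\sigma')$. Also $|\pi_{0,j}|+|\pi_{1,j}|=\max(1,|\chi_j|)<4/3$, so the other terms of the sum in (3) total less than $16/9<2$ in absolute value. Hence $\Psi(a,b)/\min(a,b)>0$ on $\mathcal G$.

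We take $N$ to be this ratio times a common denominator. Appendix A bounds the bit length and the circuit size. ∎

### 3.2 Encoding integers by bits

Let $q=2W$ and $K=2t+1$. An *encoding* is a pair $(r,c)\in\{0,\dots,q-1\}^K\times\{0,1\}^K$, and its *value* is $\sum_i(r_i-qc_i)$. As $q$ is a power of two, an encoding is a bit string and its value is a linear form in the bits.

For an integer $|a|\le W$, define a distribution $\mathcal D_a$ on encodings of value $a$. Choose $r$ uniformly subject to $\sum_ir_i\equiv a\pmod q$. The integer $h=(\sum_ir_i-a)/q$ lies in $\{0,\dots,K\}$. Then choose $c$ uniformly among the strings of Hamming weight $|c|=h$. Every encoding of value $a$ has probability
$$\mathcal D_a(r,c)=\frac{|c|!\,(K-|c|)!}{q^{K-1}K!}.\tag{4}$$

**Lemma 3.2.** *If $\phi$ depends on at most $t$ of the pairs $(r_i,c_i)$, then $\mathbb E_{\mathcal D_a}[\phi]$ is a polynomial in $a$ of degree at most $t$.*

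*Proof.* By linearity, take $\phi=\phi'(r_I)\prod_{i\in J}c_i$ with $J\subseteq I$ and $|I|\le t$. Given $r$, the product has expectation $\binom h{|J|}/\binom K{|J|}$. This is a polynomial of degree at most $t$ in $(a,r)$. After multiplication by $\phi'(r_I)$, each monomial involves at most $2t<K$ of the $r_i$. Any $K-1$ of the $r_i$ are uniform and independent, whatever $a$ is. ∎

Now let $\xi=(r,c,r',c')$ consist of two encodings, with values $a(\xi)$ and $b(\xi)$. Split $\xi$ into $K$ *blocks* $\xi_i=(r_i,c_i,r_i',c_i')$ of $O(t)$ bits each, and set
$$w(\xi)=N(a(\xi),b(\xi))\cdot|c|!\,(K-|c|)!\cdot|c'|!\,(K-|c'|)!\,.$$

**Corollary 3.3.** *For every function $\phi$ of at most $t$ blocks,*
$$\sum_\xi w(\xi)\min(a(\xi),b(\xi))\,\phi(\xi)=0.$$
*Moreover, $w(\xi)=\#\{u:C(\xi,u)=1\}$ for a circuit $C$ of size $\tilde O(t^2)$.*

*Proof.* By (4), the sum is a constant multiple of $\sum_{\mathcal G}N(a,b)\min(a,b)\,\mathbb E_{\mathcal D_a\times\mathcal D_b}[\phi]$. Write $\phi$ as a sum of products of functions of the two encodings. Lemma 3.2 shows that the expectation has degree at most $t$ in each of $a$ and $b$, so Lemma 3.1 applies.

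The circuit computes $a$, $b$ and $N(a,b)$, looks up the factorials in a table of size $\tilde O(t^2)$, and multiplies. It accepts if the $O(t^2)$-bit integer $u$ is less than $w(\xi)$. ∎

## 4 Moving the Distribution into the Network

### 4.1 Private linear systems

The next lemma replaces weights by numbers of solutions. We prove it in Section 5.

**Lemma 4.1.** *Let $L\ge2$ be a power of two. Let $C(\xi,u)$ be a circuit of size at most $L^2/3$, where $\xi$ has at most $L$ blocks of at most $L$ bits each. Put $w(\xi)=\#\{u:C(\xi,u)=1\}$.*

*In time $\mathrm{poly}(L)$ one can construct a system $\mathcal E$ of $O(n)$ linear equations in $n=O(L^2\log^3L)$ Boolean unknowns, with integer coefficients and right-hand sides bounded by $\mathrm{poly}(L)$. The unknowns include $\xi$, and:*

1. *Each $\xi$ extends to exactly $C_0\,w(\xi)$ solutions, where $C_0>0$ does not depend on $\xi$.*
2. *For any $t\le L$ unknowns there is a set $I$ of at most $t$ blocks such that, in a uniformly random solution extending $\xi$, the joint law of these unknowns depends only on $\xi_I$.*

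Apply the lemma to the circuit of Corollary 3.3, with $L=\tilde O(t)$ and hence $n=\tilde O(t^2)$. Regard $a$ and $b$ as linear forms in all the unknowns $v\in\{0,1\}^n$, and define
$$F(v)=\mathbf 1[v\text{ solves }\mathcal E]\cdot\min(a(v),b(v)).$$

**Proposition 4.2.** *$F$ is integer valued and not identically zero, and $|F|\le W$. For every function $\phi$ of at most $t$ bits, $\sum_vF(v)\phi(v)=0$.*

*Proof.* Solutions exist because $w\not\equiv0$, and every solution has $(a,b)\in\mathcal G$. This gives the first claims. By Lemma 4.1(2), the average of $\phi$ over the solutions extending $\xi$ has the form $\tilde\phi(\xi_I)$ with $|I|\le t$. By Lemma 4.1(1),
$$\sum_vF(v)\phi(v)=C_0\sum_\xi w(\xi)\min(a(\xi),b(\xi))\,\tilde\phi(\xi_I).$$
This vanishes by Corollary 3.3. ∎

### 4.2 Six neurons

**Lemma 4.3.** *Let $X\subset\mathbb R^d$ be finite, let $\theta,a,b,e_1,\dots,e_J$ be linear forms, and let $0<\gamma\le1$. Suppose every $x\in X$ satisfies at least one of the following:*

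- *(i) $\theta(x)=0$.*
- *(ii) $|e_j(x)|\ge\gamma$ for some $j$.*
- *(iii) $\theta(x)=\pm1$, and $e_j(x)=0$ for all $j$.*

*Then there is a width-$6$ network $g$ that equals $0$ in cases (i) and (ii), and equals $\min(\theta a,\theta b)$ in case (iii).*

*Its weight is $\mathrm{poly}(H,J,S,1/\gamma)$. Here $S$ is the number of distinct vectors $(e_j(x))_{j\le J}$ for $x\in X$. The integer $H\ge1$ bounds the Euclidean norms of all the forms, as well as $|\theta|,|a|,|b|$ on $X$.*

*Proof.* Let $\ell=\sum_j\zeta_je_j$, with the $\zeta_j$ independent and uniform in $\{1,\dots,S+1\}$. Suppose $|e_j(x)|\ge\gamma$. Once the other multipliers are fixed, at most one value of $\zeta_j$ gives $|\ell(x)|<\gamma/2$. By a union bound, some choice of multipliers has $|\ell|\ge\gamma/2$ throughout case (ii).

Put $M=\lceil8H^2/\gamma\rceil$, $(\nu_1,\nu_2,\nu_3)=(2,-1,-1)$ and $(a_1,a_2,a_3)=(a/2,\,-a,\,a-b)$. Define
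$$g=\sum_{i=1}^3\nu_i\big[\mathrm{relu}(M\ell+a_i)-\mathrm{relu}(M\ell+a_i-2H\theta)\big].$$

In case (i), every bracket vanishes.

In case (ii), $|M\ell|\ge4H^2\ge|a_i|+2H|\theta|$. The six arguments are therefore all nonpositive or all nonnegative. Accordingly $g=0$ or $g=2H\theta\sum_i\nu_i=0$.

In case (iii) with $\theta=1$, we have $\ell=0$ and $a_i\le2H$. So $g=\sum_i\nu_i\,\mathrm{relu}(a_i)=\min(a,b)$. Finally, $g(x)-g(-x)=2H\theta(x)\sum_i\nu_i=0$ for every $x$, which settles $\theta=-1$.

Normalizing the six weight vectors gives the bound on the weight. ∎

### 4.3 Proof of Theorem 1.2

Let $\Omega$ be the support of $\mu$, and let $s_1>s_2$ be its two largest points. Reflecting $\mu$ only negates the weight vectors. We may therefore assume that $(s_1,s_2)$ is lexicographically at least the corresponding pair for $-\Omega$. In particular $s_1=\max_{s\in\Omega}|s|>0$. Let $s_0$ be a nonzero point of $\Omega$ of least absolute value.

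We use $d_0=2n+2$ coordinates, named $x_i,x_i'$ for $0\le i\le n$. Define
$$\theta=\frac{x_0}{s_0},\qquad v_i=\frac{x_i-s_2\theta}{s_1-s_2}\quad(1\le i\le n).$$
The forms $e_j$ are of three kinds:

- the form $x_0'-s_1\theta$;
- the forms $x_i+x_i'-(s_1+s_2)\theta$ for $1\le i\le n$;
- the form $\sum_ic_iv_i-c\,\theta$ for each equation $\sum_ic_iv_i=c$ of $\mathcal E$.

Call $x\in\Omega^{d_0}$ *regular* if $\theta\ne0$ and all forms of the first two kinds vanish.

Let $x$ be regular. Since $|\theta|\ge1$ and $|x_0'|\le s_1$, we have $\theta=\pm1$ and $s_1\in\theta\Omega$. By our choice of orientation, every other point of $\theta\Omega$ is at most $s_2$. It follows that $\{\theta x_i,\theta x_i'\}=\{s_1,s_2\}$ for all $i\ge1$. Hence $\theta v\in\{0,1\}^n$. The forms of the third kind are then integers, and they all vanish exactly when $\theta v$ solves $\mathcal E$.

The forms of the first two kinds take values in a finite set that depends only on $\mu$. So Lemma 4.3 applies to $X=\Omega^{d_0}$ and the forms $a(v),b(v)$, with $\gamma=\gamma(\mu)$ and $H,S\le2^{O_\mu(n)}$. It gives a network of weight $2^{O_\mu(n)}$ with
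$$g(x)=\mathbf 1[x\text{ regular}]\cdot F(\theta v).$$

Condition on $x_0$, $x_0'$ and the unordered pairs $\{x_i,x_i'\}$ for $i\ge1$. This determines whether $x$ is regular. If it is, the orders within the pairs are uniform and independent, so $\theta v$ is uniform on $\{0,1\}^n$. A function $\phi$ of $t$ coordinates becomes a function of at most $t$ bits of $\theta v$. Proposition 4.2 now gives $\mathbb E[g\phi]=0$.

Some point of $\Omega^{d_0}$ has $|g|\ge1$, so $\|g\|^2\ge2^{-O_\mu(n)}$. Divide $g$ by the larger of $W$ and its weight to obtain $f$. ∎

**Remark 4.4.** On $\{\pm1\}^{d_0}$, a multiple of $g$ has integer parameters bounded by $A=2^{\tilde O(t^2)}$, so $t=\tilde\Omega(\sqrt{\log A})$. This is optimal up to a square. For a width-$k$ network $g$, the event $g>0$ is determined by $k+2^k$ halfspaces, one for each neuron and one for each linear piece. Any Boolean function of $J$ halfspaces, each with integer weights of total magnitude at most $A'$, is the sign of a polynomial of degree $O(J^2\log A')$ [KOS04]. A nonzero network with integer parameters bounded by $A$ therefore correlates with a polynomial of degree $O_k(\log(d_0A))$.

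### 4.4 Proof of Theorem 1.1

We use the standard second-moment argument, as in [BFJ+94]. Choose $t=\tilde\Omega(\sqrt{\log(1/\varepsilon)})$ so that the network of Theorem 1.2 has $\|f\|^2\ge2\varepsilon$ and $d_0\le\frac12\log(1/\varepsilon)$.

Take $d_0$ disjoint groups of $B=\lfloor d/d_0\rfloor\ge\sqrt d$ coordinates. Let $\iota(i)$ be a uniformly random member of the $i$-th group, independently for each $i$. The target is $f_\iota(x)=f(x_{\iota(1)},\dots,x_{\iota(d_0)})$.

The Efron–Stein components of $f_\iota$ lie on subsets of the image of $\iota$ of size greater than $t$. A fixed set $V$ is contained in that image with probability at most $B^{-|V|}$. By Cauchy–Schwarz, every $\phi$ satisfies
$$\mathbb E_\iota\langle\phi,f_\iota\rangle^2\le\|f\|^2\sum_{|V|>t}B^{-|V|}\|\phi^{=V}\|^2\le B^{-t-1}\|f\|^2\|\phi\|^2.\tag{5}$$

A query on binary labels has the form $\phi_0(x)+y\phi(x)$ with $\|\phi\|\le1$. A correlational query has this form with $\phi_0=0$. In both models the true answer is $\mathbb E[\phi_0]+\langle\phi,f_\iota\rangle$. Let the oracle answer $\mathbb E[\phi_0]$ whenever that is within tolerance.

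Fix the learner's coins and consider the run in which every answer is $\mathbb E[\phi_0]$. Its queries and its output $h$ do not depend on $\iota$. By (5) and Markov's inequality, the actual run differs from this one with probability at most $Q\tau^{-2}B^{-t-1}$.

If $\|h-f_\iota\|^2\le\varepsilon\le\|f\|^2/2$, then $h\neq0$ and
$$2\langle h,f_\iota\rangle\ge\|h\|^2+\|f\|^2/2\ge\sqrt2\,\|h\|\|f\|.$$
By (5), this has probability at most $2B^{-t-1}$. Hence $2/3\le(Q/\tau^2+2)B^{-t-1}$, which gives $Q/\tau^2\ge\frac23d^{(t+1)/2}-2$. ∎

## 5 Private Systems on $\tilde O(L^2)$ Bits

This section proves Lemma 4.1, and its notation is local. Fix a prime $p$ with $5L<p<10L$. We work over $\mathbb F_p$ and pass to bits at the end.

### 5.1 From circuits to matrix equations

A *matrix system* has unknown $L\times L$ matrices $Y_1,Y_2,\dots$ and constraints of the types
$$Y_i=AY_j,\qquad Y_i=Y_jA,\qquad Y_i=Y_j\circ Y_k,\qquad Y_i=Y_j+Y_k,\qquad Y_i=A,\tag{6}$$
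where $A$ stands for a constant matrix.

**Lemma 5.1.** *There is a matrix system with $O(\log L)$ unknowns and constraints whose solutions are in bijection with the accepting inputs $(\xi,u)$ of $C$. In the solution for $(\xi,u)$, column $c$ of $Y_1$ is the block $\xi_c$ padded with zeros.*

*Proof.* Use an unknown matrix $V$ with one entry for each input of $C$ and three entries for each gate, namely its two inputs and its output. Place $\xi_c$ in column $c$.

Let $\pi_0$ permute the entries by cycling through those that carry the same wire. Let $\pi_1$ and $\pi_2$ swap each gate's output entry with its first and second input entry, respectively. Write $\mathbf 1$ for the all-ones matrix and $M_{\rm out}$ for the indicator of the gate outputs. Impose
$$V\circ V=V,\qquad \pi_0(V)=V,\qquad M_{\rm out}\circ\big(V+\pi_1(V)\circ\pi_2(V)-\mathbf 1\big)=0.$$
With further constant masks, set the unused entries to $0$, set the output of $C$ to $1$, and copy $\xi$ into $Y_1$. These constraints say exactly that $V$ records an accepting computation.

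To express the permutations, index the entries by $\{0,1\}^{2\log L}$ and apply Fact 2.2. A permutation that changes only one index bit acts as
$$V\mapsto M\circ V+(\mathbf 1-M)\circ V'.$$
Here $M$ is a constant zero-one mask, and $V'$ is $AV$ or $VA$ for the permutation matrix $A$ that flips this bit. Naming each intermediate result gives $O(\log L)$ constraints of the types (6). All intermediate matrices are determined by $V$. ∎

### 5.2 Sharing the matrices

Let $\mathcal C\subset\mathbb F_p^{4L}$ consist of the evaluations at $L+1,\dots,5L$ of the polynomials of degree less than $2L$. For $z\in\mathbb F_p^{4L}$, let $Dz\in\mathbb F_p^L$ list the values at $1,\dots,L$ of the polynomial of degree less than $4L$ that interpolates $z$ at $L+1,\dots,5L$.

A *sharing* of $y\in\mathbb F_p^L$ is a vector $z\in\mathcal C$ with $Dz=y$. Interpolation gives two properties:

- Every $y$ has $p^L$ sharings. Any $L$ entries of a uniformly random sharing are uniform and independent.
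- $D(z\circ z')=Dz\circ Dz'$ for all $z,z'\in\mathcal C$.

Replace each $Y_i$ by an unknown $4L\times L$ matrix $Z_i$ whose columns are to be sharings of the columns of $Y_i$. Each requirement on the $Z_i$ becomes a *test*, which asserts that all columns of a certain matrix $R$ lie in a fixed subspace $\mathcal V$.

| Requirement | $R$ | $\mathcal V$ |
|---|---|---|
| columns of $Z_i$ lie in $\mathcal C$ | $Z_i$ | $\mathcal C$ |
| $Y_i=AY_j$ | $Z_i$ stacked on $Z_j$ | $\{(z,z'):Dz=ADz'\}$ |
| $Y_i=Y_jA$ | $Z_i-Z_jA$ | $\ker D$ |
| $Y_i=Y_j\circ Y_k$ | $Z_i-Z_j\circ Z_k$ | $\ker D$ |
| $Y_i=Y_j+Y_k$ | $Z_i-Z_j-Z_k$ | $\ker D$ |
| $Y_i=A$ | $Z_i-Z_A$, for a fixed $Z_A$ with $DZ_A=A$ | $\ker D$ |

Each row of $R$ is computed from the $\omega$-th rows of the $Z_i$, for a single index $\omega\in[4L]$. We say that this row *belongs to* $\omega$.

### 5.3 Masking the tests

Checking a column of $R$ directly could reveal too much, so we mask it first. Let $G'$ and $G$ be the first and last $L$ rows of the Vandermonde matrix $(c^{\,r})_{0\le r<2L,\ 1\le c\le2L}$. This matrix is invertible, and so is every $L\times L$ submatrix of $G'$.

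For each test, introduce an unknown matrix $E$ of the same shape as $R$, and set
$$\tilde R=EG'+RG.$$
We require every column of $\tilde R$ to lie in $\mathcal V$. By invertibility, this holds exactly when all columns of both $E$ and $R$ lie in $\mathcal V$.

The unknowns are now $\xi$, the $Z_i$, and the matrices $R,E,\tilde R$ of each test. We assign each equation to a *participant*, who holds all the unknowns that appear in it.

- *Party* $\omega\in[4L]$ holds row $\omega$ of every $Z_i$, and the rows of every $R,E,\tilde R$ that belong to $\omega$. Its equations define those rows of $R$ and $\tilde R$.
- There is a *checker* for each test and each $c\in[2L]$. It holds column $c$ of $\tilde R$, and its equations say that this column lies in $\mathcal V$.
- There is a *dealer* for each block $c$. It holds $\xi_c$ and column $c$ of $Z_1$. Its equations say that $D$ maps this column to $\xi_c$ padded with zeros.

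A solution consists of an accepting input $(\xi,u)$, an arbitrary sharing of every column of every $Y_i$, and an arbitrary $E\in\mathcal V^L$ for every test. Everything else is determined. So all accepting inputs have the same number $C_0>0$ of solutions.

**Lemma 5.2.** *Fix at most $L$ participants, and let $I$ be the set of blocks of the dealers among them. In a uniformly random solution for $(\xi,u)$, the joint law of everything they hold depends only on $\xi_I$.*

*Proof.* Let $\Pi$ be the set of chosen parties. For each test, let $\Gamma$ be a set of exactly $L$ columns that includes those of the chosen checkers. Consider the following data:

1. the columns of $Z_1$ indexed by $I$;
2. the entries in rows $\Pi$ of all other columns of the $Z_i$;
3. the submatrix $\tilde R_\Gamma$ of each test.

The first item consists of independent uniform sharings of the padded blocks in $\xi_I$. The second is uniform and independent of the first, because $|\Pi|\le L$. For the third, $\tilde R_\Gamma=EG'_\Gamma+RG_\Gamma$, where $G'_\Gamma$ is invertible and $E$ is uniform on $\mathcal V^L$. So given all the $Z_i$, the matrices $\tilde R_\Gamma$ are independent and uniform on their spaces $\mathcal V^L$. The law of the data thus depends only on $\xi_I$.

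The data determine everything the chosen participants hold. This is immediate for dealers and checkers. A party's rows of $R$ are computed from its rows of the $Z_i$. Its rows of $E$ are then given by
$$E=(\tilde R_\Gamma-RG_\Gamma)(G'_\Gamma)^{-1},$$
and its rows of $\tilde R$ follow. ∎

### 5.4 Passing to bits

*Proof of Lemma 4.1.* The system above has $O(L^2\log L)$ unknowns and equations. Each equation has $O(L)$ terms, of which at most one is a product of two unknowns.

Keep the bits of $\xi$ as they are. Store every other unknown $z$ in binary, together with a binary number $\bar z$ and the equation $z+\bar z=p-1$. This forces $0\le z<p$.

Expand each product of two unknowns into $O(\log^2L)$ products of bits. For bits $\beta,\beta'$, introduce new bits $\beta_\wedge,\beta_\oplus$ and the equation $\beta+\beta'=2\beta_\wedge+\beta_\oplus$. This forces $\beta_\wedge=\beta\beta'$.

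Each field equation now says that an affine function of bits, with nonnegative integer coefficients, is divisible by $p$. Set that function equal to $p$ times a new $O(\log L)$-bit number.

This gives $n=O(L^2\log^3L)$ bits and $O(n)$ integer equations with coefficients bounded by $\mathrm{poly}(L)$. The new bits are uniquely determined, so the solution counts are unchanged. This proves (1).

Every bit is a function of what a single participant holds. Any $t$ bits are therefore determined by $t$ participants. Lemma 5.2, averaged over $u$, proves (2). ∎

## 6 Hardness for All Algorithms

We now prove Theorem 1.3. The idea is to make each bit of $v$ a secret parity. Every Fourier character of $F$ involves more than $t$ bits, which will let us simulate it from one LPN sample.

### 6.1 The network

Let $t=\lceil m^{1/3}\rceil$ and $\beta=\lceil m/(t+1)\rceil$. By appending random key bits of our own, we may assume $m=(t+1)\beta$. Take $F$ from Proposition 4.2, on $n=\tilde O(m^{2/3})$ bits. Its Fourier expansion is
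$$F(v)=\sum_{|U|>t}\hat F(U)(-1)^{\sum_{i\in U}v_i},$$
and it can be computed in time $2^{O(n)}$.

View the key $\kappa$ as a polynomial of degree at most $t$ over $\mathbb F_{2^\beta}$. For large $m$ this field has at least $n$ points. Let $G_i\kappa\in\mathbb F_2^\beta$ be the value of $\kappa$ at the $i$-th point. The maps $G_i$ are $\mathbb F_2$-linear, and any $t+1$ of the values determine $\kappa$. Taking transposes, the map
$$(\alpha_i)_{i\in U}\mapsto\sum_{i\in U}G_i^\top\alpha_i\tag{7}$$
is onto $\mathbb F_2^m$ whenever $|U|>t$.

The input has a coordinate $x_0$ and $n$ groups of coordinates $(x_{i,\alpha})_{\alpha\in\mathbb F_2^\beta}$, so $d=1+n2^\beta$. We take $p=2^{-\beta}$. Define the real linear forms
$$\theta=x_0,\qquad v_i=\sum_{\alpha:\ \langle\alpha,G_i\kappa\rangle=1}x_{i,\alpha}.$$
Call $x$ *regular* if $x_0=1$ and each group $i$ contains exactly one $1$, say at position $\alpha_i$. In that case $v_i=\langle\alpha_i,G_i\kappa\rangle\in\{0,1\}$.

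Let $X$ be the set of inputs with at most $m$ ones in each group. Then $\Pr[x\notin X]\le n/(m+1)!$. Apply Lemma 4.3 on $X$, using the forms $\sum_\alpha x_{i,\alpha}-\theta$ and the equations of $\mathcal E$ homogenized as in Section 4.3. Here $\gamma=1$, $S\le2(m+1)^{2n}$ and $H\le2^{O(t)}\mathrm{poly}(d)$. We obtain a width-$6$ network $g_\kappa$ of weight $2^{\tilde O(m^{2/3})}$ with
$$g_\kappa(x)=\mathbf 1[x\text{ regular}]\cdot F(v)\qquad\text{for }x\in X.$$

Choose an integer $\Lambda=2^{\tilde O(m^{2/3})}$, independent of $\kappa$, so that $f_\kappa=g_\kappa/\Lambda$ has weight at most $1/\sqrt d$ and $\sum_U|\hat F(U)|\le(1-2\eta)\Lambda$. Then $|f_\kappa|\le1$ on $\{0,1\}^d$.

With probability at least $1-n2^{-\beta}$, every $G_i\kappa$ is nonzero. In that case $v$ is uniform given that $x$ is regular. Since $x$ is regular with probability at least $p\,3^{-n}$,
$$\|f_\kappa\|^2\ge p\,6^{-n}\Lambda^{-2}=:2\varepsilon.$$
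Note that $\log(d/\varepsilon)=\tilde O(m^{2/3})$.

### 6.2 Simulating examples

Draw $x\sim\mathrm{Ber}(p)^d$. If $x$ is not regular, give it a uniform label. If it is regular, choose a set $U$ with probability $|\hat F(U)|/((1-2\eta)\Lambda)$, and with the remaining probability give $x$ a uniform label.

If a set $U$ was chosen, draw an LPN sample $(\alpha,y')$. Redraw the positions $(\alpha_i)_{i\in U}$ uniformly from the preimage of $\alpha$ under (7), and output the label $y=\mathrm{sign}(\hat F(U))\,y'$.

As (7) is linear and onto, the positions remain uniform and independent of $U$. So $x$ has the correct distribution. If the LPN labels are uniform, then $y$ is uniform and independent of $x$.

Otherwise $\langle\alpha,\kappa\rangle=\sum_{i\in U}v_i$ modulo $2$, and for regular $x$,
$$\mathbb E[y\mid x]=\sum_U\frac{\hat F(U)}{(1-2\eta)\Lambda}\,(1-2\eta)(-1)^{\sum_{i\in U}v_i}=f_\kappa(x).$$
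Each simulated example is therefore within total variation distance $n/(m+1)!$ of an example with binary labels for $f_\kappa$.

### 6.3 Validation

Run the assumed learner with accuracy $\varepsilon$, stopping it at its time bound. Clip its output $h$ to $[-1,1]$, and estimate $\mathbb E[yh(x)]$ from $O(\varepsilon^{-2})$ fresh examples. This uses $2^{\tilde O(m^{2c/3})}=2^{o(m)}$ time and examples, so the total simulation error is $o(1)$.

If the LPN labels are uniform, then $\mathbb E[yh(x)]=0$. Otherwise, with probability at least $2/3-o(1)$,
$$2\langle h,f_\kappa\rangle\ge\|f_\kappa\|^2-\|h-f_\kappa\|^2\ge\varepsilon.$$
Comparing the estimate with $\varepsilon/4$ distinguishes the two cases with constant advantage. This proves Theorem 1.3. ∎

## 7 Conclusion and Future Directions

Under Gaussian inputs, the moment order needed to learn a narrow network depends only on its width. We have shown that this fails at width six for every finitely supported i.i.d. input distribution, and that polynomial-time CSQ learning fails with it.

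Three questions remain. First, for integer parameters of size $\mathrm{poly}(1/\varepsilon)$, the largest possible number of vanishing Fourier levels lies between roughly $\sqrt{\log(1/\varepsilon)}$ and $\log(1/\varepsilon)$, and we do not know where. Second, we have not determined the smallest width at which this number becomes unbounded. Third, Theorem 1.3 uses a small bias $p$, and it would be interesting to base hardness under the uniform distribution on a standard assumption.

## A Deferred Proof from Section 3

We finish the proof of Lemma 3.1. Put $Z=2^{16}$, so that $z_i^2=Z^i$. The denominator of $\rho_j^\pm$ has absolute value
$$z_j\cdot Z^{\sum_{i\ne j}\min(i,j)}\prod_{h=1}^{j}(Z^h-1)\prod_{h=1}^{t-j}(Z^h-1).$$
This divides the $O(t^2)$-bit integer
$$\Delta=W Z^{t^2}\prod_{h=1}^t(Z^h-1)^2.$$
Hence the numbers $\Delta\rho_j^\pm$ are integers with $O(t^2)$ bits.

Since $2\rho_j\pi_{e,j}=\rho_j^-+(-1)^e\rho_j^+$, equation (3) expresses $4\Delta^2\Psi(\sigma z_i,\sigma'z_j)$ as a fixed integer polynomial in $\sigma$, $\sigma'$, $\Delta\rho_i^\pm$ and $\Delta\rho_j^\pm$. Also $\min(a,b)$ divides $W$ on $\mathcal G$. Therefore
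$$N(a,b)=4\Delta^2\,\Psi(a,b)\cdot\frac{W}{\min(a,b)}$$
is a positive integer with $O(t^2)$ bits.

The circuit first compares $|a|$ and $|b|$ with each node $z_j$, and it outputs $0$ unless $(a,b)\in\mathcal G$. Given a node $z_j$, the numerator and denominator of $\rho_j^\pm$ are products of $O(t)$ integers with $O(t)$ bits each. By Fact 2.1, balanced multiplication trees compute these products in size $\tilde O(t^2)$. With $\Delta$ hardwired, a constant number of further additions, multiplications and exact divisions of $O(t^2)$-bit integers gives $N(a,b)$. The total size is $\tilde O(t^2)$. ∎
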